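# Which Conflict Graphs Permit Strategyproof and Accurate Peer Review?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer-review rule is strategyproof if no reviewer can affect the position of a paper with which she has a conflict (for a randomized rule, the distribution of that position). We give a reduction that applies to every conflict graph, every assignment and every estimator of the ranking of $n$ papers. Given a tolerance $\Delta$, it produces a randomized strategyproof rule. Suppose the estimator keeps every paper within $\Delta$ positions of a ranking $\pi$ whenever the reviewers in conflict with any three papers are discarded. Then the rule keeps every paper within $O(\Delta\log n)$ positions of $\pi$ in expectation. For Bradley–Terry comparisons with evenly spaced qualities, this attains the optimal error up to logarithmic factors, provided every five papers share a constant fraction of unconflicted reviewers.

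We also characterize the conflict graphs on which a randomized strategyproof rule can always return a consensus ranking, whichever papers are withdrawn. When reviewers rank all papers, the condition is that every three papers have a common unconflicted reviewer. When they rank only their unconflicted papers, three becomes four. For deterministic rules with reviewers ranking all papers, five suffices, whereas with four the average error can be $\Omega(\sqrt n)$.

## 1. Introduction

Reviewers at a conference are often competing with the papers they review, and experiments show that such competition changes their evaluations (Balietti et al., 2016). Xu, Zhao, Shi, Zhang and Shah (2018) model this with a bipartite *conflict graph* between reviewers and papers. They ask for a final ranking in which no reviewer can move a paper adjacent to her. Their Divide-and-Rank algorithm splits the conflict graph into two disconnected parts, has each part review the other, and interleaves the results.

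Once institutional and collaboration conflicts are counted, such a split need not exist. Xu et al. close by asking which conflict graphs permit strategyproofness, and what can be achieved when efficiency is measured statistically. We address both questions. The answers depend on whether small sets of papers have a common unconflicted reviewer, a condition that can hold in dense, connected graphs.

Our main result bounds the statistical price of strategyproofness for randomized rules. Any strategyproof rule must place each paper without using the reviews of those in conflict with it. We show that it is enough to be able to estimate the ranking without the reviews of those in conflict with *three* papers. If all such estimates have maximum error at most a known $\Delta$, a polynomial-time strategyproof rule has expected error $O(\Delta\log n)$ on every paper. The estimator is a black box, and the assignment is left unchanged. In a standard comparison model on dense random conflict graphs, the resulting rule is optimal up to logarithmic factors, while all partition rules can be polynomially worse.

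We then characterize the conflict graphs that allow a randomized rule to return every consensus ranking, for every subset of the submissions. We complement this with two negative results. Three cannot be replaced by two, as the error can then be linear in $n$. Deterministic rules also have a different threshold: when reviewers rank all papers, they need sets of five papers in the worst case.

## 2. Related Work

The partitioning method is due to Alon et al. (2011). Xu et al. (2018) extend it to disconnected conflict graphs and show that it satisfies an axiom called group unanimity. For a uniformly random true ranking and parts of comparable size, they bound the interleaving error by $O(\sqrt{n\log n})$. Dhull et al. (2022) quantify the reviewer expertise lost by partitioning. Our notions of efficiency differ from group unanimity, and we do not claim that axiom.

The closest results on ranking concern one-to-one conflicts. Kahng et al. (2018) give randomized rules that approximate pairwise aggregation rules. We use their notion of strategyproofness, and like them we sample from a doubly stochastic matrix. Cembrano, Fischer and Klimm (2023) construct a deterministic rule that returns every consensus ranking when $n\ge5$, and find by computation that none exists for $n=4$. Theorem 4.5 extends their positive result for $n\ge6$ to general conflict graphs. Theorem 5.2 shows that the case $n=5$ has no such extension.

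De Clippel, Moulin and Tideman (2008) show that impartial, consensual division of a dollar is possible for four agents but not for three. Theorem 5.1 is a quantitative form of their additivity obstruction. Letting a default owner give up a prize on sufficient agreement appears in Holzman and Moulin (2013). Conditions on common impartial evaluators appear in Amorós (2009) for Nash implementation. Bloch, Dutta and Dziubiński (2025) use intersection conditions on pairs and triples as sufficient conditions for selecting one agent with a commonly known binary attribute. Similar covering conditions govern secure computation (Hirt and Maurer, 2000).

We borrow two devices from differential privacy: testing for stability before acting (Dwork and Lei, 2009), and geometric noise (Ghosh et al., 2009). Theorem 4.5(b) uses dyadic matching in the manner of Ajtai et al. (1984).

## 3. Problem setting

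There are $m$ reviewers and a set $[n]$ of papers, with $n\ge3$. A reviewer is *neutral* for a set $S$ of papers if the conflict graph joins her to none of them. Let $R(S)$ be the set of such reviewers.

**Definition 3.1.** A conflict graph is *$t$-neutral* if $R(S)\neq\emptyset$ whenever $|S|\le t$.

For example, a graph is $t$-neutral if each paper conflicts with fewer than $m/t$ reviewers.

Given the assignment, each reviewer chooses a report from a finite set, such as the rankings or scores of her assigned papers. A *profile* is any tuple of reports. A *ranking* is a permutation $\pi$, where $\pi(j)$ is the position of paper $j$. A *rule* $f$ maps each profile $x$ to a possibly random ranking, with positions $f_j(x)$.

### 3.1 Strategyproofness

**Definition 3.2.** A rule is *strategyproof* if, for every paper $j$, the distribution of $f_j(x)$ depends only on the reports of $R(\{j\})$.

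Equivalently, no single reviewer in conflict with $j$ can change that distribution. For deterministic rules this is the definition of Xu et al. For randomized rules it removes the incentive of any reviewer who maximizes an expected sum of utilities for the positions of her conflicted papers.

### 3.2 Efficiency

The *displacement* of paper $j$ from a ranking $\pi$ is $|f_j(x)-\pi(j)|$.

For axiomatic statements we use two settings. In the *total-ranking setting*, every reviewer ranks all papers. In the *recusal setting*, she ranks exactly those with which she has no conflict. Every assignment that avoids conflicts yields at most the ordinal information of the recusal setting.

Let $x^\sigma$ be the profile in which every report is the restriction of $\sigma$. A rule is *weakly unanimous* if $f(x^\sigma)=\sigma$ with probability one for every $\sigma$. Its *error* is
$$\operatorname{err}(f)=\mathbb E\,\frac1n\sum_j|f_j(x^\sigma)-\sigma(j)|,\qquad\sigma\text{ uniformly random}.$$

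## 4. Positive Theoretical Results and Algorithm

### 4.1 The Check-and-Trade algorithm

For each set $T$ of three papers, let $g_T$ be a ranking of all papers computed from the reports of $R(T)$. For instance, the program chairs may run their usual aggregation method on those reports.

Initially each paper owns a $1/n$ share of every position. Two papers may trade if the estimates $g_T$ for all triples containing both are close to each other. When the estimates agree exactly, each paper takes the other's share of its own estimated position. No paper $j$ is asked for the same share twice, because any two of its partners $k,k'$ have the estimate $g_{\{j,k,k'\}}$ in common.

When the estimates agree only approximately, the claims must be spread over nearby positions. Lemma 6.1 constructs vectors $t(a,b)\in\mathbb R^n$ for this purpose. Write $\mathbf 1$ for the all-ones vector, $u=\mathbf 1/n$, and $e_p$ for a unit vector. Write $g_{jkv}$ for $g_{\{j,k,v\}}$. When $v=j$, this means $g_{jkv_0}$, where $v_0$ is the least paper outside $\{j,k\}$.

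> **Algorithm 1: Check-and-Trade**
>
> **Input:** the estimates $g_T$ and an integer $\Delta\ge0$.
>
> 1. Call a pair $\{j,k\}$ *open* if $\|g_{jkv}-g_{jkv'}\|_\infty\le2\Delta$ for all $v,v'\notin\{j,k\}$.
> 2. Take $t$ from Lemma 6.1 with $h=4\Delta$. For each open pair, in both orders, compute the claim of $k$ on $j$:
> $$y_{k|j}=u+\sum_{v\ne k}t\big(g_{jkv}(k),\,g_{jkv}(v)\big).$$
> 3. Form the matrix $M$ with rows
> $$M_j=u+\frac1n\sum_{k:\,\{j,k\}\text{ open}}\big(y_{j|k}-y_{k|j}\big).$$
> 4. Sample a ranking from a Birkhoff–von Neumann decomposition of $M$.

**Theorem 4.1.** For every conflict graph, assignment, choice of estimates and tolerance $\Delta$, the matrix $M$ is doubly stochastic at every profile, and Check-and-Trade is strategyproof. If a profile $x$ and a ranking $\pi$ satisfy $\|g_T-\pi\|_\infty\le\Delta$ for all triples $T$, then
$$\mathbb E\,|f_j(x)-\pi(j)|\le132\,\Delta\log_2(2+n/\Delta)\qquad\text{for every paper }j.$$
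For $\Delta=0$ the right side is read as zero.

The algorithm uses $\binom n3$ estimates and polynomially many arithmetic operations. Only the accuracy guarantee needs the estimates to agree, and only at the realized profile. The ranking $\pi$ may be a ground truth, or the ranking the chairs would have produced from all the reviews.

### 4.2 Statistical efficiency

Suppose there is a true ranking $\pi^*$, and each comparison of $a$ with $b$ independently favors $a$ with probability $P_{ab}$. Let $\tau_a=\frac1{n-1}\sum_{b\ne a}P_{ab}$. Call the model *$\kappa$-separated* if
$$\tau_a-\tau_b\ge\kappa\,\frac{\pi^*(b)-\pi^*(a)}n\qquad\text{whenever }\pi^*(a)<\pi^*(b).$$
An example, with $\kappa=1/6$, is the evenly spaced Bradley–Terry model $P_{ab}=1/(1+e^{(\pi^*(a)-\pi^*(b))/n})$.

Let $m=\lambda n$, and let each reviewer make at most one comparison.

**Corollary 4.2.** Fix $\kappa,\gamma>0$. Suppose the model is $\kappa$-separated and $|R(S)|\ge\gamma m$ whenever $|S|\le5$. Give each reviewer an independent uniformly random pair, which she compares unless she has a conflict with it. For $1\le\lambda\le n^2$, there is a rule, strategyproof for every realized assignment, under which every paper has expected displacement $O(n\log^{3/2}n/\sqrt\lambda)$ from $\pi^*$.

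For comparison, a *partition rule* divides the papers into groups in advance and reserves a set of positions for each group. It orders each group using only reviewers neutral for the whole group. Divide-and-Rank is an example.

**Proposition 4.3.** Consider the evenly spaced Bradley–Terry model with $\pi^*$ uniformly random, $1\le\lambda\le n^2$, and any assignment made before the reviews.

(a) Every rule, strategyproof or not, has expected average displacement $\Omega(n/\sqrt\lambda)$.

(b) Let each conflict be present independently with a fixed probability $p\in(0,1)$. With probability $1-o(1)$, the graph satisfies the hypothesis of Corollary 4.2 with $\gamma=(1-p)^5/2$, and every partition rule has expected average displacement $\Omega(n/\log n)$.

At $\lambda=n$, for instance, we obtain the optimal order $\sqrt n$ up to logarithms, while partitioning is nearly linear.

### 4.3 A characterization of the conflict graphs

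Say that a conflict graph *permits consensus* if a strategyproof, weakly unanimous, possibly randomized rule exists for it and for every graph obtained from it by withdrawing papers.

**Theorem 4.4.** Let $n\ge4$.

(a) In the total-ranking setting, a conflict graph permits consensus if and only if it is 3-neutral.

(b) In the recusal setting, a conflict graph permits consensus if and only if it is 4-neutral.

### 4.4 Deterministic rules

**Theorem 4.5.** Let $n\ge5$, and consider the total-ranking setting.

(a) Every 5-neutral conflict graph has a deterministic, strategyproof, weakly unanimous rule.

(b) Every 3-neutral conflict graph has a deterministic strategyproof rule with error $O(\sqrt n\log n)$.

## 5. Negative Theoretical Results

Table 1 combines the results of this section with those above.

| Conflict graph | Randomized rules | Deterministic rules |
|---|---|---|
| 2-neutral | $\Theta(n)$ | $\Theta(n)$ |
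| 3- or 4-neutral | $0$ | $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ |
| 5-neutral | $0$ | $0$ |

*Table 1: The least error of a strategyproof rule in the total-ranking setting, for the worst graph in each class.*

### 5.1 Two papers are not enough

**Theorem 5.1.** Let the papers form $k\ge3$ groups of equal size. Suppose each reviewer conflicts with every paper outside some two groups. Let $\sigma$ list the groups in uniformly random order, with a fixed order inside each group. Whatever the distribution of the reports given $\sigma$, every strategyproof rule has expected average displacement at least $n/162$ from $\sigma$.

Taking $k=n$, with one reviewer for each pair, gives the first row of the table. It also shows that triples cannot be replaced by pairs in Theorem 4.1.

Taking $k=3$ describes three equal institutions, so that each paper conflicts with exactly one third of the reviewers. Any smaller fraction implies 3-neutrality. One third is therefore the sharp threshold for randomized rules in the total-ranking setting.

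### 5.2 Four papers are not enough for deterministic rules

Let $\mathcal C_4$ have one reviewer for each set $Q$ of four papers, in conflict with exactly the papers outside $Q$. This graph is 4-neutral.

**Theorem 5.2.** There is $c>0$ such that, for all large $n$, every deterministic strategyproof rule for $\mathcal C_4$ in the total-ranking setting has error at least $c\sqrt n$.

## 6. Proofs

Notation introduced in a subsection is local to it.

### 6.1 Proof of Theorem 4.1

**Lemma 6.1.** For every integer $h\ge0$ there are vectors $t(a,b)\in\mathbb R^n$, for $a,b\in[n]$, with entries summing to zero and $t(a,b)=-t(b,a)$, that have the following property. If $a\in[n]$ and $a_b,c_b\in[n]$ satisfy $|a_b-a|\le h$ and $|c_b-b|\le h$ for all $b\in[n]$, then
$$y=u+\sum_{b}t(a_b,c_b)$$
is a probability vector. If $h=0$ then $y=e_a$. Otherwise $\sum_p y(p)|p-a|\le33hL$, where $L=\max\{1,\lceil\log_2(n/h)\rceil\}$.

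We prove the lemma in Section 6.1.1.

*Feasibility.* Fix $j$ and let $A$ be the set of its open partners. If $A$ is empty, then $M_j=u$. Otherwise choose $k_0\in A$, and let $\rho$ be one of the estimates $g_{jk_0v}$. Every $g_{jkv}$ with $k\in A$ is within $4\Delta$ of $\rho$. Indeed, for $k\ne k_0$ both are within $2\Delta$ of $g_{jkk_0}$.

For distinct papers $k,v$, set $\rho^{kv}=\rho^{vk}=g_{jkv}$ if $k\in A$. This is consistent when both lie in $A$. If neither does, set $\rho^{kv}=\rho$. For every $k\in[n]$, including $j$, define
$$z_k=u+\sum_{v\ne k}t\big(\rho^{kv}(k),\rho^{kv}(v)\big).$$
Apply Lemma 6.1 with $a=\rho(k)$ and $b=\rho(v)$, using $t(a,a)=0$ for the missing term. It shows that $z_k$ is a probability vector. Antisymmetry gives $\sum_kz_k=\mathbf 1$, and $z_k=y_{k|j}$ for $k\in A$.

Since $j$ was arbitrary, every claim is a probability vector. Moreover,
$$M_j=\frac1n\Big(\sum_{k\in A}y_{j|k}+\sum_{k\notin A}z_k\Big).\tag{1}$$
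So each row of $M$ is a probability vector. The trades cancel in $\sum_jM_j$, so each column sums to one.

*Strategyproofness.* Row $M_j$ uses only estimates $g_T$ with $j\in T$. These use only reports of reviewers neutral for $j$.

*Accuracy.* Under the hypothesis every pair is open, so $A=[n]\setminus\{j\}$. Each of the $n$ vectors in (1) is then built from rankings within $\Delta$ of $\pi$. Lemma 6.1 with $a=\pi(j)$ applies to each. For $\Delta>0$ the bound follows from $L\le\log_2(2+n/\Delta)$. ∎

#### 6.1.1 Proof of Lemma 6.1

For $h=0$ take $t(a,b)=(e_a-e_b)/n$. Now let $h\ge1$.

Let $\phi:\mathbb Z\to[n]$ be the identity on $[n]$, extended by $\phi(1-z)=\phi(z)=\phi(z+2n)$. This map is 1-Lipschitz. For $0\le\ell<L$, let $A_\ell(a,\cdot)$ be the law of $\phi(a+X)$, where $\Pr(X=z)\propto e^{-|z|/(2^\ell h)}$. The stochastic matrix $A_\ell$ has three properties.

- It is symmetric, because $\phi^{-1}(b)=\{b,1-b\}+2n\mathbb Z$.
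- Moving either argument by at most $h$ changes an entry by a factor within $e^{\pm2^{-\ell}}$.
- Its mean step length is at most $\mathbb E|X|=1/\sinh(2^{-\ell}/h)\le2^\ell h$.

Let $A_L$ have all entries $1/n$. It has the same properties, since $2^Lh\ge n$. Put $K_\ell=A_\ell A_{\ell-1}\cdots A_0$. Its mean step length is at most $2^{\ell+1}h$, and every row of $K_L$ equals $u$. With $\eta_\ell=4\cdot2^{-\ell}$, define
$$t(a,b)=\sum_{\ell=1}^Le^{-3\eta_\ell}A_\ell(a,b)\big(K_{\ell-1}(a,\cdot)-K_{\ell-1}(b,\cdot)\big).$$
This is antisymmetric and its entries sum to zero.

We have $y=u+\sum_\ell(G_\ell-H_\ell)$, where
$$G_\ell=e^{-3\eta_\ell}\sum_bA_\ell(a_b,c_b)K_{\ell-1}(a_b,\cdot),\qquad H_\ell=e^{-3\eta_\ell}\sum_bA_\ell(a_b,c_b)K_{\ell-1}(c_b,\cdot).$$
Replacing $(a_b,c_b)$ by $(a,b)$ changes $A_\ell$ and $K_{\ell-1}$ each by a factor within $e^{\pm\eta_\ell/2}$. Hence, entrywise,
$$e^{-4\eta_\ell}K_{\ell-1}(a,\cdot)\le G_\ell\le K_{\ell-1}(a,\cdot),\qquad e^{-4\eta_\ell}K_\ell(a,\cdot)\le H_\ell\le e^{-2\eta_\ell}K_\ell(a,\cdot).$$
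The first pair of inequalities also holds for $G_{L+1}:=u$. Since $4\eta_{\ell+1}=2\eta_\ell$,
$$0\le G_{\ell+1}-H_\ell\le4\eta_\ell K_\ell(a,\cdot).$$
Thus $y=G_1+\sum_{\ell=1}^L(G_{\ell+1}-H_\ell)$ is nonnegative. Its mean distance from $a$ is at most $h+\sum_\ell4\eta_\ell2^{\ell+1}h\le33hL$. ∎

### 6.2 Proofs of Corollary 4.2 and Proposition 4.3

*Corollary 4.2.* Fix a triple $T$. Whenever a reviewer in $R(T)$ prefers $a$ to $b$, add $n/(2|R(T\cup\{a,b\})|)$ to a score $\hat\tau_a$. Let $g_T$ sort the papers by decreasing score.

The score $\hat\tau_a$ has mean $\tau_a\le1$ and is a sum of independent terms in $[0,1/(2\gamma\lambda)]$. Its variance is therefore at most $1/(2\gamma\lambda)$. Let $\varepsilon=C\sqrt{\log n/(\gamma\lambda)}$ for a large constant $C$, and let $\Delta=\lfloor2\varepsilon n/\kappa\rfloor$. The claim is trivial if $\varepsilon>1$.

Otherwise, Bernstein's inequality and a union bound give $|\hat\tau_a-\tau_a|\le\varepsilon$ for all $T$ and $a$, with probability at least $1-n^{-2}$. On this event $g_T$ inverts only pairs at true distance at most $\Delta$, so $\|g_T-\pi^*\|_\infty\le\Delta$. Apply Theorem 4.1. The complementary event contributes at most $1/n$. ∎

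*Proposition 4.3(a).* Let $s=\lceil n/(8\sqrt\lambda)\rceil$. For $n\ge8$ we can fix at least $n/4$ disjoint pairs of positions at distance $s$. Condition on the assignment, and on $\pi^*$ up to the order within these pairs. For at least half of the pairs, the two papers take part in at most $16\lambda$ comparisons.

Swapping such a pair changes the law of the reviews by Kullback–Leibler divergence $O(\lambda s^2/n^2)=O(1)$. Two laws at divergence $\alpha$ cannot be distinguished with average error probability below $e^{-\alpha}/4$ (Tsybakov, 2009, Chapter 2). Conditioning on the orders of all other pairs, we see that each such pair contributes $\Omega(s)$ to the expected total displacement.

*Proposition 4.3(b).* The first assertion follows from a Chernoff bound and a union bound. Now let $s=\lceil(5/p)\log n\rceil$. The probability that some $s$ papers have $s$ neutral reviewers is at most $(mn)^se^{-ps^2}=o(1)$. Assume this does not happen.

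A paper in a group of size below $4s$ has fewer than $4s$ possible positions. Its true position is uniform, so its expected displacement is $\Omega(n/s)$.

A larger group is ordered using fewer than $s$ comparisons, which involve at most $2s$ papers. Condition on the true positions of those papers. For every other paper in the group, the true position is uniform on at least $n-2s$ values and independent of its output position. So at least half of the group has expected displacement $\Omega(n)$. ∎

### 6.3 Proof of Theorem 4.4

Neutrality is preserved when papers are withdrawn. If so few papers remain that one reviewer is neutral for all of them, output her ranking.

**(a)** For sufficiency, apply Theorem 4.1 with $\Delta=0$, taking $g_T$ to be the report of a fixed member of $R(T)$. For necessity, keep only three papers with no neutral reviewer, and apply Theorem 5.1 with $k=n=3$.

**(b)** *Sufficiency.* Call $\{j,k\}$ open if some ranking agrees with all reports of $R(\{j,k\})$. Let $\rho^{jk}$ be the lexicographically first such ranking. Set
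$$M_j=u+\frac1n\sum_{k:\,\{j,k\}\text{ open}}\big(e_{\rho^{jk}(j)}-e_{\rho^{jk}(k)}\big).$$
Rows and columns sum to one, and $M_j$ uses only reviewers neutral for $j$. For nonnegativity it suffices that distinct open partners $k,k'$ satisfy $\rho^{jk}(k)\ne\rho^{jk'}(k')$.

A reviewer neutral for $\{j,k,k'\}$ agrees with both rankings, so they order $k$ and $k'$ alike, say $k\succ k'$. Suppose $v\succ k$ in $\rho^{jk}$. A reviewer neutral for $\{j,k,k',v\}$ then reports $v\succ k\succ k'$, so $v\succ k'$ in $\rho^{jk'}$. Hence $\rho^{jk'}(k')>\rho^{jk}(k)$.

At $x^\sigma$, 4-neutrality forces $\rho^{jk}=\sigma$ for all pairs, and so $M_j=e_{\sigma(j)}$.

*Necessity.* Keep only four papers with no neutral reviewer, indexed by $\mathbb Z_4$. Attach each reviewer to a triple containing all her unconflicted papers, and let her report the restriction of one common ranking of that triple. The law of paper $j$'s position depends only on the rankings of the three triples containing $j$.

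Consider the profile that ranks $j-1\succ j\succ j+1$ for every $j$. The two triples containing both $j$ and $j+1$ agree with the ranking $j-1\succ j\succ j+1\succ j+2$. Change the third triple containing $j$ to agree with this ranking too. Then weak unanimity and strategyproofness put $j$ in position 2 with probability one.

The changed triple omits $j+1$. So in the original profile, $j+1$ is in position 2 with probability zero. This holds for every $j$, which leaves position 2 empty. ∎

### 6.4 Proof of Theorem 4.5

Say that a set $S$ of papers has *label* $\sigma$ if every member of $R(S)$ reports $\sigma$. Labels pass to supersets. In a $t$-neutral graph, labelled sets whose union has size at most $t$ have the same label. Whether a set containing $j$ has a given label depends only on reviewers neutral for $j$.

**(a)** Every permutation is a product of two involutions, since a rotation of a cycle is a product of two reflections. Fix such a factorization $\sigma=\beta_\sigma\circ\alpha_\sigma$ for each $\sigma$. Define two maps on $[n]$:

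- $A(j)=\alpha_\sigma(j)$ if $\{j,\alpha_\sigma(j)\}$ has label $\sigma$.
- $B(j)=\beta_\sigma(j)$ if $\{j,\beta_\sigma(j),\alpha_\sigma(j)\}$ or $\{j,\beta_\sigma(j),\alpha_\sigma\beta_\sigma(j)\}$ has label $\sigma$.

Each map fixes $j$ when no $\sigma$ qualifies. All these sets contain $j$ and have size at most three. Any two have a union of size at most five, so at most one $\sigma$ qualifies at $j$.

The first condition is symmetric in $j$ and $\alpha_\sigma(j)$, and the second in $j$ and $\beta_\sigma(j)$. Thus $A$ and $B$ are involutions, and $f=B\circ A$ is a ranking.

Suppose $\{j,\alpha_\sigma(j)\}$ has label $\sigma$. Then so does $\{\alpha_\sigma(j),\beta_\sigma\alpha_\sigma(j),j\}$, and therefore $f_j=\beta_\sigma\alpha_\sigma(j)=\sigma(j)$. If there is no such $\sigma$, then $f_j=B(j)$. In both cases $f_j$ is determined by labels of sets containing $j$, so $f$ is strategyproof. At $x^\sigma$ the first case holds for every $j$.

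**(b)** For each $\sigma$ choose an involution $\alpha_\sigma$, and output the map $A$ defined above. Now 3-neutrality is enough to make $A$ well defined. The rule is strategyproof and returns $\alpha_\sigma$ at $x^\sigma$. It remains to choose $\alpha_\sigma$ close to $\sigma$.

Halve $[n]$ repeatedly to get $2^\ell$ intervals at each level $\ell\le L=\lceil\frac12\log_2n\rceil$. At a given level, paper $j$ has type $(I,J)$ if $j\in I$ and $\sigma(j)\in J$. For $\ell=L,\dots,0$, treat the remaining papers as follows. Make those of type $(I,I)$ fixed points, and pair as many of type $(I,J)$ with type $(J,I)$ as possible. A paper treated at level $\ell$ has $|\alpha_\sigma(j)-\sigma(j)|\le n/2^\ell$.

Let $N_{IJ}$ count all papers of type $(I,J)$. Exactly $\sum_{I<J}|N_{IJ}-N_{JI}|$ papers remain after level $\ell$. For uniform $\sigma$, both counts are hypergeometric with mean $|I||J|/n$ and variance at most the mean. So the expected remainder is at most $\sum_{I,J}\sqrt{|I||J|/n}\le2^\ell\sqrt n$. The expected total displacement is at most
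$$n^2/2^L+\sum_{\ell=1}^L2^\ell\sqrt n\cdot n/2^{\ell-1}\le(2L+1)n^{3/2}.\qquad∎$$

### 6.5 Proof of Theorem 5.1

Attach each reviewer to a pair of groups containing all her unconflicted papers. Let $z_{gh}$ be the joint report of those attached to $\{g,h\}$. Put $r=\lfloor k/2\rfloor$, and let $y_g\in[0,1]$ be the expected fraction of group $g$ placed in the first $rn/k$ positions. Then $y_g$ depends only on $(z_{gh})_{h\ne g}$, and $\sum_gy_g=r$.

For $h\ne h'$, only $y_g$ can depend on both $z_{gh}$ and $z_{gh'}$. Its mixed second differences in these variables therefore vanish. Hence $y_g=\sum_hy_{gh}(z_{gh})$ for some functions $y_{gh}$, and $y_{gh}+y_{hg}$ is constant. Let $\omega_{gh}=\max y_{gh}-\min y_{gh}$. Since $y_g\in[0,1]$, we have $\sum_h\omega_{gh}\le1$.

Let $s_g$ indicate that $\sigma$ puts $g$ among the first $r$ groups. Then
$$\sum_g\operatorname{Cov}(y_g,s_g)=\sum_{g<h}\mathbb E[y_{gh}(s_g-s_h)]\le\frac{r(k-r)}{k(k-1)}\sum_{g<h}\omega_{gh}\le\frac{r(k-r)}{2(k-1)}.$$
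Since $\sum_g\mathbb Ey_g\,\mathbb Es_g=r^2/k$, it follows that
$$\mathbb E\sum_gs_g(1-y_g)\ge\frac{r(k-r)(k-2)}{2k(k-1)}\ge\frac k{18}.$$
So the number $U$ of papers wrongly placed below the cutoff has mean at least $n/18$. These papers have distinct true positions and distinct output positions, so they move by at least $U^2$ in total. The same holds for the $U$ papers wrongly placed above the cutoff. By convexity, the expected average displacement is at least $2(n/18)^2/n=n/162$. ∎

### 6.6 Proof of Theorem 5.2

We construct a random profile in which each position has only a few likely occupants. We then make selected reviewers agree on a ranking, which forces pairs of papers to exchange places. A typical paper needs one exchange to reach its target and another to make room for an incoming paper. It cannot make both unless they coincide, and this is rare when the error is much smaller than $\sqrt n$.

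Identify reviewers with 4-sets, so that $f_v$ depends only on reviewers containing $v$. Let $D=\lfloor c_0\sqrt n\rfloor$, where $c_0\le1$ is chosen last, and suppose $\operatorname{err}(f)\le D/100$. "Bounded" means bounded independently of $n$, $f$ and $c_0$. All $o(1)$ terms are uniform as $n\to\infty$. We treat papers and positions as disjoint sets. The four lemmas below are proved in Section 6.6.1.

**Test rankings.** Let $N=\lceil n^{1/4}\rceil$. Given rankings $\sigma_1,\dots,\sigma_N$, put $\pi_i=f(x^{\sigma_i})$. Call $(i,a)$ *accurate* if $|\pi_i(a)-\sigma_i(a)|\le D$.

Let $\sim$ be a symmetric relation on the union of papers and positions. An accurate $(i,a)$ is *tangled* if $a\sim\pi_i(a)$, or if some accurate $(i,c)$ with $c\ne a$ satisfies
$$\big[\pi_i(a)\sim c\text{ and }\pi_i(c)\sim a\big]\quad\text{or}\quad\big[a\sim c\text{ and }\pi_i(a)\sim\pi_i(c)\big].\tag{2}$$

**Lemma 6.2.** For all constants $K\ge1$ and $\xi\in(0,1)$, if $c_0$ is small enough and $n$ is large, there are $\sigma_1,\dots,\sigma_N$ such that:

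(i) At least $0.9Nn$ pairs $(i,a)$ are accurate.

(ii) For each paper $a$ and position $p$, at most nine indices $i$ have $|\sigma_i(a)-p|\le D$.

(iii) For every relation $\sim$ of maximum degree at most $K$, at most $\xi Nn$ pairs are tangled.

We specify $K$ and $\xi$ in Step 3. No constant introduced before then depends on the choice of the $\sigma_i$.

For a product distribution $\mu$ on profiles, write $\mu(v,q)=\Pr_\mu(f_v=q)$. A set in either argument denotes a sum. The matrix $\mu(\cdot,\cdot)$ is doubly stochastic.

**Lemma 6.3.** For every product distribution $\mu$, position $q$ and $s\ge0$,
$$\sum_v\min\{\mu(v,q),s\}\le18\sqrt s,\qquad\sum_v\sqrt{\min\{\mu(v,q),s\}}\le18s^{1/4}.$$

We often use the first inequality as follows. If every paper in some set gains at most $s$ at $q$ between two product distributions, then the set gains at most $18\sqrt s$ in total. The same holds for losses.

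**The background distribution.** Fix $\delta>0$ with $18\sqrt\delta+324\delta^{1/4}\le0.01$. Let $\Lambda$ be a nonnegative paper-by-position matrix with row and column sums at most $K_1+1$. The constant $K_1$ is chosen in Step 1.

Define a product distribution $\nu$ as follows. Reviewer $Q$ draws index $i$, and reports $\sigma_i$, with probability
$$\frac1{108(K_1+1)}\sum_{\substack{a,b\in Q,\ a\ne b\\(i,a)\text{ accurate}}}\Lambda(b,\pi_i(a)).$$
By (ii), these probabilities sum to at most one. With the remaining probability she reports the identity.

Let $L_q=\{b:\Lambda(b,q)\ge\delta/2\}$. Draw an *arc* $a\to b$ of index $i$ if $(i,a)$ is accurate and $b\in L_{\pi_i(a)}\setminus\{a\}$. We then call $\{a,b\}$ an *$i$-link*. The definitions and (ii) give three facts:

- For each $i$, a paper meets boundedly many arcs.
- A pair is an $i$-link for boundedly many $i$.
- A reviewer containing an $i$-link reports $\sigma_i$ with probability bounded away from zero.

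A *star* $S$ of index $i$ consists of a center and a nonempty set of leaves, each $i$-linked to the center. To *plant* a set of reviewers is to fix their reports to $\sigma_i$. Let $\nu^S$ be $\nu$ with all reviewers containing the center and a leaf planted. For any pair $a,b$, let $\nu^{ab}$ be $\nu$ with all reviewers containing both planted. The index will be clear from context.

For $w\notin S$, the *book* $(S,w)$ is the set of reviewers containing $w$, the center and a leaf. Let $\nu^{S,w}$ be $\nu$ with this book planted. If $a$ is the center and $b$ is a leaf, strategyproofness gives
$$\nu^S(w,\cdot)=\nu^{S,w}(w,\cdot),\qquad\nu^S(b,\cdot)=\nu^{ab}(b,\cdot).\tag{3}$$

**Lemma 6.4.** Let $\mu$ be obtained from $\nu$ by fixing some reports, and let $q$ be a position. All but $O(\sqrt N)$ indices $i$ are *quiet* for $(\mu,q)$, in the following sense. Planting any book $(S,w)$ of index $i$ that contains no fixed reviewer changes $\mu(v,q)$ by at most $N^{-1/4}$, for every $v\notin S\cup\{w\}$.

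Columns sum to one. So by Lemma 6.3, if $i$ is quiet for $(\nu,q)$, then
$$\nu^{S,w}(S\cup\{w\},q)\le\nu(S\cup\{w\},q)+o(1).\tag{4}$$

**Lemma 6.5.** Let $C,\theta,\eta,\gamma'>0$ be constants. For each position $q$, let $O_q$ be a set of at most $C$ papers. For each $(i,q)$, take a family of stars of index $i$, each with a leaf in $O_q$, and let $X(i,q)$ be their union. Suppose $|X(i,q)|\le C$, and that for each $i$ every paper lies in at most $C$ of the sets $X(i,q)$.

Call $w$ a *$\theta$-helper* for $(i,q)$ if $w\notin S$ and $\nu^S(w,q)\ge\theta$ for some star $S$ in the family. There are constants $\gamma=\gamma(\theta,\eta)>0$ and $K'=K'(C,\theta,\gamma')$, independent of $K_1$, such that for large $n$:

(a) Let $W_q$ consist of the papers that are helpers for $(i,q)$ for at least $\gamma N$ indices, or lie in $X(i,q)$ for at least $\gamma N$ indices. For each $q$, at most $\eta N$ indices have a helper outside $W_q$.

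(b) No paper is a helper for at least $\gamma'N$ indices at each of $K'$ positions.

**Step 1: choosing $\Lambda$.** We want $L_q$ to contain the likely occupants of $q$ and their helpers. These depend on $\nu$, which depends on $\Lambda$, so we use a fixed point.

Let $Y$ be doubly stochastic, let $Y'$ be nonnegative with row and column sums at most $K_1$, and put $\Lambda=Y+Y'$. Let $\gamma=\gamma(\delta,0.01)$. Let $\psi$ equal $0$ on $[0,\frac12]$, equal $1$ on $[1,\infty)$, and be linear in between. Define
$$Y''(w,q)=\psi\Big(\frac1{\gamma N}\sum_i\max_{b\notin\{a,w\}}\psi\Big(\frac{Y(b,q)}\delta\Big)\,\psi\Big(\frac{\nu^{ab}(w,q)}\delta\Big)\Big).$$
Here $a=\pi_i^{-1}(q)$, and the sum runs over the $i$ with $(i,a)$ accurate and $a\ne w$.

Apply Lemma 6.5 with $O_q=\{b:Y(b,q)\ge\delta/2\}$. Use the stars with accurate center $\pi_i^{-1}(q)$ and a single leaf in $O_q$, so that $C=1+2/\delta$. If $Y''(w,q)>0$, then $w$ is a $\delta/2$-helper at $q$ for at least $\gamma N/2$ indices. Each $(i,q)$ has at most $4/\delta^2$ such helpers. Hence $Y''$ has column sums at most $8/(\gamma\delta^2)$. By part (b), its row sums are at most $K'(C,\delta/2,\gamma/2)$. Let $K_1$ be the larger of these two constants.

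The map $(Y,Y')\mapsto(\nu(\cdot,\cdot),Y'')$ is now a continuous map of a compact convex set to itself. By Brouwer's theorem it has a fixed point, which we use from here on. In particular, $L_q$ contains every $b$ with $\nu(b,q)\ge\delta$.

Apply Lemma 6.5(a), with $\theta=\delta$ and $\eta=0.01$, to those stars above whose leaf has $\nu(b,q)\ge\delta$. A frequent helper has $Y'(w,q)=1$. A frequent member of $X(i,q)$ is a leaf, by (ii). Thus $W_q\subseteq L_q$. So for each $q$, all but $0.01N$ indices satisfy the following, where $a=\pi_i^{-1}(q)$:
$$(i,a)\text{ accurate},\ \ b\ne a,\ \ \nu(b,q)\ge\delta,\ \ w\notin L_q\cup\{a\}\quad\Longrightarrow\quad\nu^{ab}(w,q)<\delta.\tag{5}$$

Give each arc $a\to b$ of index $i$ the *value* $\nu^{ab}(a,\pi_i(a))$. Let $\Phi$ be the total value of all arcs of all indices.

**Step 2: $\Phi\ge0.8Nn$.** Consider an accurate $(i,a)$, and put $p=\pi_i(a)$. Suppose (5) holds at $p$, the index $i$ is quiet for $(\nu,p)$, and $\Lambda(a,p)\le N^{-1/2}$. By (ii), the sum of $\Lambda(a,\pi_i(a))$ over accurate pairs is $O(n)$. So at least $(0.89-o(1))Nn$ pairs qualify. For these pairs, $a\notin L_p$ and $\nu(a,p)=o(1)$.

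Let $b\in L_p$. Then $\nu^{ab}(b,p)=0$. Indeed, changing the remaining reviewers that contain $a$ to $\sigma_i$ puts $a$ at $p$ without moving $b$. Write $\Gamma_{bw}=\nu^{ab}(w,p)-\nu(w,p)$. Comparing column sums gives
$$\nu^{ab}(a,p)\ge\nu(b,p)-\sum_{w\notin\{a,b\}}\Gamma_{bw}.$$

Apply (3) and (4) to the book of all reviewers containing $\{a,b,w\}$. If $w\in L_p$, they give $\Gamma_{bw}+\Gamma_{wb}\le o(1)$. If $w\notin L_p$, they give $\Gamma_{bw}\le\nu(b,p)+o(1)$, which (5) improves to $\min\{\nu(b,p),\delta\}+o(1)$. The set $L_p$ has bounded size, so Lemma 6.3 yields
$$\sum_{b\in L_p}\nu^{ab}(a,p)\ge\nu(L_p,p)-18\sum_b\sqrt{\min\{\nu(b,p),\delta\}}-o(1)\ge1-18\sqrt\delta-324\delta^{1/4}-o(1).$$
This is at least $0.99-o(1)$. Summing over the qualifying pairs proves the claim.

**Step 3: $\Phi\le0.51Nn$.** Let $d\ge1$ bound the number of arcs of one index at a paper. Put $\varepsilon'=1/(100d(2d+3))$ and $\varepsilon=\varepsilon'/(d+2)$. We will choose small constants $\theta,\eta,\zeta$ in that order, with $\zeta\le\theta$.

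Apply Lemma 6.5 afresh, with $O_q=\{b:\nu(b,q)\ge\theta\}$ and all stars having a leaf in $O_q$. The resulting sets $W_q$ have bounded size. By part (b) with $\gamma'=\gamma(\theta,\eta)$, each paper lies in boundedly many of them. Define
$$V_b=\{b\}\cup\bigcup_{q:\,b\in O_q}W_q,\qquad Z_b=\{q:\nu(v,q)\ge\zeta\text{ for some }v\in V_b\},$$
$$e(b)=\nu(V_b,Z_b^c)+18\sum_q\sqrt{\min\{\nu(b,q),\theta\}}.$$
Each paper lies in boundedly many sets $V_b$. So by Lemma 6.3, the average of $e(b)$ is at most $O(\sqrt\zeta)+324\theta^{1/4}$, with an implied constant independent of $\zeta$.

Join paper $b$ to position $q$ if $q\in Z_b$ or $b\in L_q$. Let $\sim$ mean distance at most three in this graph. Its degree is bounded, and we take $K$ in Lemma 6.2 to be that bound. Call $(i,b)$ *good* if:

- $e(b)\le\varepsilon$ and $(i,b)$ is not tangled;
- for each $q$ with $b\in O_q$, all helpers for $(i,q)$ lie in $W_q$;
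- $i$ is quiet for $(\nu,q)$ for each $q\in Z_b$.

The fraction of pairs that are not good is at most $(O(\sqrt\zeta)+324\theta^{1/4})/\varepsilon+\xi+\eta/\theta+o(1)$. Choose $\theta,\eta,\zeta,\xi$ to make this less than $1/(100d(d+1))$.

*An exchange inequality.* Let $S$ be a star whose members are all good. Let $U$ be a set of leaves such that $Z_U=\bigcup_{b\in U}Z_b$ is disjoint from $Z_v$ for each $v\in S\setminus U$. We claim that
$$\nu^S(S\setminus U,Z_U)\ge\nu^S(U,Z_U^c)-\varepsilon'.\tag{6}$$

The gains $\nu^S(v,Z_U)-\nu(v,Z_U)$ sum to zero over all papers $v$. Put $V=\bigcup_{b\in U}V_b$. A paper $b\in U$ gains exactly $\nu(b,Z_U^c)-\nu^S(b,Z_U^c)$. A paper $v\in S\setminus U$ gains at most $\nu^S(v,Z_U)$. A paper $v\in V\setminus S$ gains at most $\nu(v,Z_U^c)$.

Now take $w\notin S\cup V$ and $q\in Z_U$. By (3) and (4), the gain of $w$ at $q$ is at most $\nu(S,q)+o(1)$. Suppose some $v\in S$ has $\nu(v,q)\ge\theta$. Then $q\in Z_v$, so $v\in U$ and $W_q\subseteq V$. Thus $w$ is not a helper, and its gain is below $\theta$. In either case, its gain is at most $\sum_{v\in S}\min\{\nu(v,q),\theta\}+o(1)$.

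By Lemma 6.3, all such $w$ together gain at most $18\sum_{v\in S}\sqrt{\min\{\nu(v,q),\theta\}}+o(1)$ at $q$. Sum over the bounded set $Z_U$. The error terms add up to at most $\sum_{v\in S}e(v)+o(1)\le\varepsilon'$, which proves (6).

*The arcs at one paper.* Fix $(i,a)$ such that $a$ and all its neighbors are good. Put all out-neighbors of $a$ in one class, and give each in-neighbor its own class. These classes are disjoint, and $Z_a$ and the sets $Z_U$ of the classes are pairwise disjoint. To see this, let $b$ be an out-neighbor and $c,c'$ distinct in-neighbors. Each possible overlap would produce a tangled pair:

- If $Z_a$ meets $Z_b$, then $a\sim\pi_i(a)$.
- If $Z_a$ meets $Z_c$, then $c\sim\pi_i(c)$.
- If $b=c$ or $Z_b$ meets $Z_c$, then $a,c$ satisfy the first alternative of (2).
- If $Z_c$ meets $Z_{c'}$, then $c,c'$ satisfy the second alternative.

For the same reason, $\pi_i(v)\notin Z_v$ whenever $v$ is the tail of an arc at $a$.

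For any neighbor $b$, apply (6) to the link $\{a,b\}$, once with each endpoint as the center:
$$\nu^{ab}(b,Z_a)\ge\nu^{ab}(a,Z_a^c)-\varepsilon'\ge\nu^{ab}(a,Z_b)-\varepsilon'\ge\nu^{ab}(b,Z_b^c)-2\varepsilon'.$$
This has two consequences. The arc between $a$ and $b$, in either direction, has value at most $\nu^{ab}(b,Z_a)+2\varepsilon'$. Also, under $\nu^{ab}$, paper $b$ lies outside $Z_a\cup Z_b$ with probability at most $2\varepsilon'$.

Finally, let $S$ be the star with center $a$ and all its neighbors as leaves. By (3) and (6), each class $U$ satisfies
$$\nu^S(a,Z_U)\ge\sum_{b\in U}\nu^{ab}(b,Z_a)-(2d+1)\varepsilon'.$$
The left sides sum to at most one. So the arcs at $a$ have total value at most $1+d(2d+3)\varepsilon'=1.01$.

At most $Nn/(100d)$ pairs $(i,a)$ remain, and each has total value at most $d$. Every arc is counted at both ends, so $2\Phi\le1.02Nn$. This contradicts Step 2. ∎

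#### 6.6.1 Proofs of Lemmas 6.2–6.5

*Proof of Lemma 6.2.* Draw the $\sigma_i$ independently and uniformly. The expected fraction of inaccurate pairs is at most $0.01$, so (i) holds with probability at least $0.9$. Property (ii) fails with probability at most $n^2(N(2D+1)/n)^{10}=o(1)$. Given (ii), at most $9Kn$ accurate pairs have $a\sim\pi_i(a)$.

Fix $\sim$ and $i$. Each paper lies in at most $2K$ pairs satisfying (2). So if $\xi n/3$ papers lie in such pairs, there are $s=\lceil\xi n/(24K)\rceil$ disjoint ones. By accuracy, each pair gives a quadruple $(a,c,\sigma_i(a),\sigma_i(c))$ from a fixed set of size at most $2n^2K^2(2D+1)^2$. Any $s$ quadruples on disjoint papers occur with probability at most $(2/n)^{2s}$. So the event has probability at most
$$\big(8K^2(2D+1)^2\big)^s/s!,$$
which is at most $2^{-s}$ when $c_0$ is small and $n$ is large.

The probability that this happens for $\xi N/3$ indices is at most $2^{N-s\xi N/3}=\exp(-\Omega(n^{5/4}))$. There are only $\exp(O(n\log n))$ relations of degree at most $K$, so a union bound gives (iii). ∎

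*Proof of Lemma 6.3.* For papers $v\ne w$, let $B_{vw}$ be the event that the reports of the reviewers containing both extend to a profile with $f_v=q$. The events $B_{vw}$ and $B_{wv}$ are disjoint, since otherwise the two extensions combine to put both papers at $q$. Hence $\Pr(B_{vw})\Pr(B_{wv})\le1/4$.

We use the following case of Finner's (1992) inequality. If events $B_1,\dots,B_r$ are determined by independent variables, each used by at most three of the events, then $\Pr(\bigcap_lB_l)\le\prod_l\Pr(B_l)^{1/3}$.

Take the $k$ likeliest occupants of $q$. For each such $v$, the event $f_v=q$ implies $B_{vw}$ for every other such $w$. Each reviewer is used by at most three of these events. Multiplying Finner's bound over the $k$ papers gives $\prod_v\mu(v,q)\le2^{-k(k-1)/3}$. So the $k$th largest probability is at most $2^{-(k-1)/3}$, and $\sum_v\mu(v,q)^{1/4}\le18$.

Both claims now follow from $\min\{x,s\}\le\sqrt{xs}$ and $\sqrt x\le x^{1/4}$ for $x\le1$. ∎

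*Proof of Lemma 6.4.* A paper $v\notin S\cup\{w\}$ lies in boundedly many reviewers of the book, and each of them contains an $i$-link. For $v$, planting the book has the same effect as conditioning on these reviewers reporting $\sigma_i$. That event has probability bounded away from zero. For each $v$ and $i$, let $E_{v,i}$ be the event of this form, if there is one, that changes $\mu(v,q)$ most.

A reviewer contains $i$-links for boundedly many $i$. So for fixed $v$, each $E_{v,i}$ is independent of all but boundedly many others. Their covariance matrix therefore has bounded operator norm, which gives
$$\sum_i\operatorname{Cov}\big(\mathbf 1[f_v=q],\mathbf 1[E_{v,i}]\big)^2=O\big(\operatorname{Var}\mathbf 1[f_v=q]\big)=O(\mu(v,q)).$$
The change caused by conditioning is the covariance divided by $\Pr(E_{v,i})$. Summing over $v$ shows that the squares of the largest changes, one for each $i$, have a bounded sum. So only $O(\sqrt N)$ of these changes exceed $N^{-1/4}$. ∎

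*Proof of Lemma 6.5.* Let $k=\lceil4/\theta\rceil$. In both parts we draw $k$ books independently, each with an index uniform on a set of size $\Omega(N)$. In part (b) this holds conditionally on the sampled positions. Plant the books one at a time, letting later books overwrite earlier ones.

By Lemma 6.4, with probability $1-o(1)$ each new index is quiet for the current distribution, for all $k!$ orders and all of the at most $k$ positions involved. Suppose also that the books $(S_l,w_l)$ are disjoint. Then the final distribution $\mu$ does not depend on the order. Planting book $l$ first shows that, at these positions,
$$\mu(v,q)=\nu^{S_l,w_l}(v,q)+o(1)\qquad\text{if }v\notin S_{l'}\cup\{w_{l'}\}\text{ for all }l'\ne l.\tag{7}$$

(a) Take $\gamma=\eta/(4k^2)$. Suppose more than $\eta N$ indices have a helper outside $W_q$. Draw $i_1,\dots,i_k$ from these indices. For each, fix a helper $w_l\notin W_q$ and a witnessing star $S_l$ with center $a_l$.

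For $l\ne l'$, the probability that $w_l\in S_{l'}\cup\{w_{l'}\}$ is at most $2\gamma/\eta$. For $a_l$ this probability is $o(1)$, because a given paper is linked to $O_q$ for boundedly many indices. So with probability at least $1/2-o(1)$, none of these events occurs.

The books are then disjoint, since a common reviewer would contain $a_l,w_l,a_{l'},w_{l'}$ and a leaf of $S_{l'}$, which are five distinct papers. By (3) and (7), $\mu(w_l,q)\ge\theta-o(1)$ for all $l$. Column $q$ then sums to more than one, a contradiction.

(b) Suppose $w$ is such a helper at $K'$ positions. For each $l$, draw $q_l$ uniformly from these positions. Then draw $i_l$ uniformly from the indices for which $w$ is a helper at $q_l$, and fix a witnessing star $S_l$.

A given paper lies in $S_l$ with probability at most $C/(\gamma'K')$. Also, for $l\ne l'$, independence gives $\mathbb E\,\nu^{S_{l'},w}(S_{l'},q_l)\le C/K'$. So if $K'$ is large in terms of $C,\theta,\gamma'$, then with probability at least $1/2$ the stars are disjoint, the $q_l$ are distinct, and
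$$\sum_{l\ne l'}\nu^{S_{l'},w}(S_{l'},q_l)\le\theta/4.$$
The books $(S_l,w)$ are again disjoint, since a common reviewer would contain five papers.

Fix $l$. By (7), the members of the other stars have total probability at most $\theta/4+o(1)$ at $q_l$ under $\mu$. By (7) and Lemma 6.3, the remaining papers other than $w$ gain only $o(1)$ at $q_l$ relative to $\nu^{S_l,w}$. Hence $\mu(w,q_l)\ge3\theta/4-o(1)$ for all $l$. Row $w$ then sums to more than one, a contradiction. ∎

## 7. Discussion

Accurate strategyproof review does not require a disconnected or sparse conflict graph. For randomized rules, it is enough that the ranking can be estimated after setting aside the reviewers in conflict with any three papers.

Theorem 4.1 has limits. The tolerance must be fixed before the reviews are read, and the constants have not been optimized. Its hypothesis is uniform over papers and triples, so it is informative only when papers have enough reviews to withstand these deletions. In Corollary 4.2, the number of reviews per paper must grow at least polylogarithmically for the bound to be nontrivial. Several questions remain open:

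- Is the logarithm in Theorem 4.1 necessary, and can the rule adapt to an unknown tolerance?
- Can a deterministic rule tolerate noise as well as Theorem 4.1 does, using sets of five papers?
- What is the threshold for deterministic rules in the recusal setting?
- What is possible if a reviewer must be unable to affect the joint distribution of the positions of all her conflicted papers?
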